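\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}

\title{A Simple Streaming Algorithm\\ for Approximating Graphlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-graphlet distribution of a graph records how often each connected $k$-vertex graph occurs in it as an induced subgraph.
Bressan, Chan, Kuang and Sozio (2026) showed how to approximate it from an edge stream, after a preprocessing phase with $O(1/c)$ passes and $\tilde O(n^{1+c})$ bits of memory.
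The core of their proof is the computation of an approximate degree-dominating order of the vertices.
We give a short, self-contained proof of their main theorem that needs no such order: it is enough to know the degrees and the connected components.
The proof consists of a double count, a product of $k$ probabilities, and one application of Hoeffding's inequality.
It also improves the bounds, since the preprocessing becomes a single deterministic pass with $O(n\log n)$ bits.
\end{abstract}

\section{Introduction}

A set of $k$ vertices of a graph $G$ is a \emph{$k$-graphlet} if it induces a connected subgraph.
The isomorphism type of a uniformly random $k$-graphlet follows the \emph{$k$-graphlet distribution} of $G$, a common summary of the local structure of a network.
We consider the task of estimating this distribution when $G$ has too many edges to be stored, and can be read only by making \emph{passes} over its edge list.

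The natural approach is to sample graphlets.
Bressan~\cite{B23} gave an efficient uniform sampler for graphs held in memory.
It relies on a \emph{degree-dominating order} (DD order), obtained by repeatedly deleting a vertex of maximum degree.
Such an order is awkward to compute from a stream, because every deletion changes the degrees on which later deletions depend.
Bourreau et al.~\cite{BBCKS24} computed an approximate DD order of an $n$-vertex graph in $O(\log n)$ passes with near-linear memory.
Bressan, Chan, Kuang and Sozio~\cite{BCKS26} brought this down to $O(1/c)$ passes with $\tilde O(n^{1+c})$ bits, for any $c>0$.
Their main result~\cite[Theorem~1.1]{BCKS26} is a two-phase algorithm.
Its preprocessing meets these bounds with probability $1-1/n$.
Its sampling phase makes $O\bigl(\frac{k^{O(k)}}{\alpha^4M}\ln\frac1\delta\bigr)$ passes with memory $M$, and achieves $L_\infty$ error at most $\alpha$ with probability $1-\delta$.

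In this paper we show that the DD order can be dropped altogether.

\subsection{Contributions}

We prove the main theorem of~\cite{BCKS26} in the following stronger form.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a two-phase streaming algorithm with these properties.
Let $k\ge3$, let $G$ be a simple $n$-vertex graph that has a $k$-graphlet, let $\alpha,\delta\in(0,1)$, and let $M\ge C(n+k^2)$.
\begin{itemize}
\item The preprocessing phase is deterministic. It takes one pass and $O(n\log n)$ bits.
\item The sampling phase always takes at most $M$ words and at most
$k\left\lceil\frac{k^{O(k)}}{\alpha^2M}\ln\frac2\delta\right\rceil$ passes.
\item With probability at least $1-\delta$, the output distribution is within $L_\infty$ distance $\alpha$ of the $k$-graphlet distribution of $G$.
\end{itemize}
\end{theorem}

The first item gives the preprocessing bounds of~\cite{BCKS26} for all $c>0$ at once, and with probability $1$.
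The second has $\alpha^2$ in place of $\alpha^4$.
It also makes explicit three conventions under which the theorem of~\cite{BCKS26} is proved.
First, passes come in whole batches of $\Theta(k)$, and the logarithm does not vanish as $\delta\to1$.
Second, the memory has room for the preprocessed data and for one sample.
Third, $M$ counts words: the statement in~\cite{BCKS26} says bits, but its model and its proof (Sections~2.1 and~4.1 there) use words.
Remark~\ref{rem:bits} shows that we obtain their bound even with $M$ in bits, unless $\delta<2^{-n/\log n}$.

The algorithm is as follows.

\begin{framed}
\noindent\textbf{Preprocessing Phase}
\begin{itemize}
\item[(a)] Compute the degrees $d_v$, and discard the components with fewer than $k$ vertices.
\end{itemize}
\noindent\textbf{Sampling Phase}
\begin{itemize}
\item[(b)] Draw a root $v$ with probability proportional to $d_v^{k-1}$, and grow a random $k$-vertex tree from it. Keep its vertex set only if the tree was grown in one prescribed way.
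\item[(c)] Repeat (b) in parallel, and report the frequencies of the isomorphism types kept.
\end{itemize}
\end{framed}

Here is why no DD order is needed.
In~\cite{B23,BBCKS24,BCKS26} each graphlet is assigned to its first vertex in the order, and the order does two jobs.
It ensures that the degree of the root dominates the degrees met while growing the graphlet.
It also ensures that \emph{each} root is assigned enough graphlets to justify its sampling weight.
The first job is done equally well by assigning each graphlet to its vertex of largest degree in $G$.
The second property is then lost: in $K_{a,a+1}$, for instance, the vertices of degree $a$ are assigned nothing.
But the success probability of the sampler depends only on the \emph{total} weight of the roots.
A vertex can therefore justify its weight with all the graphlets that contain it, wherever they are assigned, and each graphlet is used only $k$ times (Lemma~\ref{lem:count}).

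This observation removes the subsampled graphs, the degree estimates and the peeling analysis of~\cite[Section~3]{BCKS26}.
Moreover, Step~(b) is exactly uniform by construction.
Hence we never compute or bound the probability of reaching a graphlet in all possible ways, and we have no ratio of weighted counters to analyze.
The only result we use without proof is Hoeffding's inequality.

\subsection{Related Work}

The closest works are~\cite{B23,BBCKS24,BCKS26}, and we keep their two-phase design.
Root weights equal to the $(k-1)$-th power of a degree appear in~\cite{B23}, as does the lower bound on the number of graphlets at a vertex that we use in Lemma~\ref{lem:count}.
There, both refer to the graph induced by a suffix of the DD order, whereas we apply them to $G$ itself.
Running many trials on shared passes is taken from~\cite{BBCKS24}.
Finding the components in one pass is standard in the semi-streaming model~\cite{FKMSZ05}.

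Growing a graphlet along random outgoing edges is the \emph{lifting} method of Paramonov, Shemetov and Sharpnack~\cite{PSS19}.
They allow the root weight to be any function of the degree, and for $k=3$ they suggest $d_v(d_v-1)$.
For general $k$ they analyze uniform and degree-proportional roots, and their variance bounds grow with the largest degrees.
The sum $\sum_v d_v^{k-1}$ also occurs in an inequality of Sidorenko~\cite{S94}, as an upper bound on the number of homomorphisms from any connected $k$-vertex graph to $G$.
Janson and Kurauskas~\cite{JK22} extend that inequality and apply it to estimating subgraph counts.

Two devices in our sampler are borrowed from sublinear-time algorithms.
One is to draw the index of an edge from a range that may be too long, and to fail if the edge does not exist; see Eden and Rosenbaum~\cite{ER18}.
The other is to accept only one canonical description of each subgraph; see Fichtenberger, Gao and Peng~\cite{FGP20}.
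What we add is the observation that, with these ingredients, plain degrees can replace the DD order.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:pre} covers the preprocessing and the counting lemma.
Section~\ref{sec:dist} analyzes the sampler and proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Computational Model}

The input is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$, and $d_v$ always means the degree of $v$ in $G$.
For $U\subseteq V$ we write $G[U]$ for the induced subgraph, and we say that an edge \emph{leaves} $U$ if exactly one of its endpoints is in $U$.
A \emph{graphlet} is a set $S$ of $k$ vertices such that $G[S]$ is connected.
Let $L\ge1$ be the number of graphlets.
There are $m_k\le2^{k^2}$ isomorphism types of connected $k$-vertex graphs.
If $\mu_j$ is the fraction of graphlets of the $j$-th type, then $\bmu=(\mu_1,\dots,\mu_{m_k})$ is the distribution to be estimated.

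A pass presents every edge once.
The orders of the passes are arbitrary and may differ from one another; as usual, they do not depend on the algorithm's coins.
A word has $\Theta(\log n)$ bits.
As in~\cite{BCKS26}, the counters in which the output is accumulated are not charged to the memory.
We draw uniform integers from given ranges, which can be done exactly with fair coins and without any pass.

\subsection{A Concentration Inequality}

\begin{fact}[Hoeffding~\cite{H63}]\label{fact:hoeffding}
If $\bar X$ is the average of $N\ge1$ independent $\{0,1\}$-valued random variables with mean $\mu$, then
$\Prob{|\bar X-\mu|\ge\alpha}\le2e^{-2\alpha^2N}$ for every $\alpha>0$.
\end{fact}

\section{Preprocessing in One Pass}\label{sec:pre}

Let $W$ be the set of vertices whose connected component has at least $k$ vertices.
A connected set can be enlarged one vertex at a time until it fills its component, so $W$ is exactly the set of vertices that lie in some graphlet.
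The preprocessing computes only $W$ and the degrees.

\begin{lemma}\label{lem:pre}
The set $W$ and all degrees can be computed deterministically in one pass with $O(n)$ words.
\end{lemma}

\begin{proof}
Give each vertex $v$ a counter, initially $0$, and a label, initially $v$.
When an edge $\{u,v\}$ arrives, increment the counters of $u$ and $v$, and replace all occurrences of the label of $u$ by the label of $v$.
Throughout, two vertices have the same label if and only if the edges seen so far connect them.
At the end the counters are the degrees, and $W$ consists of the vertices whose label occurs at least $k$ times.
\end{proof}

We give each $v\in W$ the weight $d_v^{k-1}$, and denote the total weight by
\[
Z=\sum_{v\in W}d_v^{k-1}.
\]
The next lemma takes the place of the DD order.

\begin{lemma}\label{lem:count}
We have $Z\le k^kL$.
\end{lemma}

\begin{proof}
For $v\in W$, let $L_v\ge1$ be the number of graphlets containing $v$.
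We claim that $L_v\ge(d_v/k)^{k-1}$.
If $d_v<k$, the right-hand side is less than $1$.
Otherwise, since $v$ forms a graphlet with any $k-1$ of its neighbors,
\[
L_v\ge\binom{d_v}{k-1}\ge\left(\frac{d_v}{k-1}\right)^{k-1}\ge\left(\frac{d_v}{k}\right)^{k-1}.
\]
Every graphlet has $k$ vertices, all in $W$. Hence $kL=\sum_{v\in W}L_v\ge Z/k^{k-1}$.
\end{proof}

\section{Approximating the $k$-Graphlet Distribution}\label{sec:dist}

\subsection{Sampling One Graphlet}

A graphlet can be grown edge by edge in many ways. We single out one of them.

\begin{definition}[Canonical trace]\label{def:trace}
Let $S$ be a graphlet, and let $v\in S$ maximize $d_v$, with ties broken in favor of the smallest vertex.
Put $S_1=\{v\}$.
For $i=1,\dots,k-1$, let $e_i$ be the lexicographically smallest edge of $G[S]$ that leaves $S_i$, and put $S_{i+1}=S_i\cup e_i$.
The \emph{canonical trace} of $S$ is $\tau(S)=(v,e_1,\dots,e_{k-1})$.
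\end{definition}

Each $e_i$ exists because $G[S]$ is connected, and $S_k=S$.
Note that $\tau(S)$ can be computed from $G[S]$ and the stored degrees.

Algorithm~\ref{alg:trial} grows a random connected set, and returns it only if it was grown along its canonical trace.
Each step draws from a range proportional to the degree of the root, so that this degree cancels against the weight of the root.

\begin{algorithm}[ht]
\caption{One Sampling Trial}\label{alg:trial}
\DontPrintSemicolon
Draw $u\in W$ with probability $d_u^{k-1}/Z$, and set $U\gets\{u\}$\;
\For{$i\gets1$ \KwTo $k-1$}{
  Draw $r$ uniformly from $\{1,\dots,i\cdot d_u\}$\;
  In one pass, let $f_i$ be the $r$-th edge to arrive among those that leave $U$\;
  \lIf{there is no such edge}{\Return \textsc{fail}}
  $U\gets U\cup f_i$\;
}
In one pass, collect the edges of $G[U]$\;
\lIf{$(u,f_1,\dots,f_{k-1})=\tau(U)$}{\Return $U$}
\Return \textsc{fail}\;
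\end{algorithm}

\begin{lemma}\label{lem:trial}
Algorithm~\ref{alg:trial} returns each graphlet with probability exactly $\frac1{(k-1)!\,Z}$.
Consequently it succeeds with probability $q\ge k^{-2k}$, and conditioned on success its output is a uniformly random graphlet.
\end{lemma}

\begin{proof}
If the loop is completed, then $U$ is connected and has $k$ vertices, so only graphlets are returned.
Fix a graphlet $S$, and let $v$, $e_i$ and $S_i$ be as in Definition~\ref{def:trace}.
The trial returns $S$ if and only if $u=v$ and $f_i=e_i$ for all $i$.

Since $v\in W$, we have $u=v$ with probability $d_v^{k-1}/Z$.
Suppose that the trial has followed $\tau(S)$ up to the start of step $i$, so that $U=S_i$.
The $i$ vertices of $S_i$ have degree at most $d_v$, so at most $i\,d_v$ edges leave $S_i$, and $e_i$ is one of them.
Whatever the order of the pass, exactly one of the $i\,d_v$ values of $r$ therefore gives $f_i=e_i$.
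Thus $S$ is returned with probability
\[
\frac{d_v^{k-1}}{Z}\prod_{i=1}^{k-1}\frac1{i\,d_v}=\frac1{(k-1)!\,Z}.
\]
Summing over $S$ and using Lemma~\ref{lem:count}, we get
$q=\frac{L}{(k-1)!\,Z}\ge\frac1{(k-1)!\,k^k}\ge k^{-2k}$.
\end{proof}

\subsection{The Complete Algorithm}

Algorithm~\ref{alg:full} runs a fixed number of trials and outputs the empirical distribution of the successful ones.

\begin{algorithm}[ht]
\caption{Estimating the $k$-Graphlet Distribution}\label{alg:full}
\DontPrintSemicolon
Compute $W$ and the degrees as in Lemma~\ref{lem:pre}\;
$T\gets\left\lceil\frac{2k^{2k}}{\alpha^2}\ln\frac{2m_k}{\delta}\right\rceil$\;
Run $T$ independent copies of Algorithm~\ref{alg:trial}, in batches that share their passes\;
Let $N$ count the graphlets returned, and let $N_j$ count those of type $j$\;
\Return $\hat{\bmu}=(N_1/N,\dots,N_{m_k}/N)$, or any distribution if $N=0$\;
\end{algorithm}

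\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim about the preprocessing is Lemma~\ref{lem:pre}.

\smallskip\noindent\textbf{Correctness.}
Condition on which trials succeed.
By Lemma~\ref{lem:trial}, the $N$ graphlets returned are then independent and uniform.
By Fact~\ref{fact:hoeffding} and a union bound over the types, the conditional probability that $\|\hat{\bmu}-\bmu\|_\infty>\alpha$ is at most $2m_ke^{-2\alpha^2N}$.
This bound holds trivially for $N=0$ as well.
Now $N$ is binomial with parameters $T$ and $q\ge k^{-2k}$, and by concavity $1-e^{-2x}\ge x/2$ for $x\in[0,1]$.
Therefore
\[
\Prob{\|\hat{\bmu}-\bmu\|_\infty>\alpha}
\le2m_k\,\E\bigl[e^{-2\alpha^2N}\bigr]
=2m_k\bigl(1-q(1-e^{-2\alpha^2})\bigr)^T
\le2m_k\,e^{-q\alpha^2T/2}\le\delta.
\]

\smallskip\noindent\textbf{Memory.}
A trial needs $O(k^2)$ words.
Indeed, it draws its root by choosing a uniform integer in $\{1,\dots,Z\}$ and adding up the weights of the vertices of $W$ until that integer is reached; this takes $O(k)$ words because $Z\le n^k$.
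It then stores $u$, the edges $f_i$, the index $r$, an edge counter, and $G[U]$.
The trace $\tau(U)$ and the type of $G[U]$ are found in the same space, the latter by trying all orderings of $U$.
If $C$ is large enough, half of the $M$ words suffice for $W$ and the degrees, and the other half for a batch of $b\ge1$ trials, where $b=\Omega(M/k^2)$.

\smallskip\noindent\textbf{The Number of Passes.}
The trials of a batch advance together, each with its own coins, so a batch takes at most $k$ passes.
The sampling phase thus always ends within $k\lceil T/b\rceil$ passes.
Since $m_k\le2^{k^2}$, we have $\ln\frac{2m_k}\delta\le(k^2+1)\ln\frac2\delta$, and so
$T/b\le\frac{k^{O(k)}}{\alpha^2M}\ln\frac2\delta$.
\end{proof}

\begin{remark}[Memory measured in bits]\label{rem:bits}
Let $B=\Theta(M\log n)$ be the size of the memory in bits, and write $A=k^{O(k)}/\alpha^2$ and $\lambda=\ln\frac2\delta$.
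The number of batches is $O(1+A\lambda\log n/B)$, and
\[
\frac{A\lambda\log n}{B}\le\frac{A^2\lambda}{B}+\frac{\lambda\log^2n}{B}.
\]
As $B=\Omega(n\log n)$, the last term is $O(1)$ whenever $\delta\ge2^{-n/\log n}$.
In that range there are $O\bigl(1+\frac{k^{O(k)}}{\alpha^4B}\ln\frac2\delta\bigr)$ batches, which is the bound of~\cite{BCKS26} with the memory in bits.
\end{remark}

\section{Conclusion}

Degrees and connected components are all the preprocessing that is needed to sample graphlets uniformly from a stream.
For fixed $k$, $\alpha$ and $\delta$, one batch suffices, and the whole algorithm takes $k+1$ passes and $O(n\log n)$ bits.
The lower bound of~\cite{BBCKS24} excludes $O(1)$ passes with $o(n)$ memory, so the gap in memory shrinks from $\tilde O(n^c)$ to $O(\log n)$.

Our argument says nothing about computing approximate DD orders, which is a separate result of~\cite{BCKS26}.
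We have also made no experimental comparison.
Our sampler discards most of its trials, and the weighted counters of~\cite{BCKS26} may well use samples more economically in practice.

\end{document}
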